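# On the Limits of Data Reduction for the Budgeted Priority $p$-Median Problem in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BUDGETED PRIORITY $p$-MEDIAN problem, at most $p$ facilities are opened from a given list, under one budget per priority level, and every client pays its distance to an opened facility of sufficient level. Zhang et al. approximate the problem in $\mathbb R^d$ by reducing the dimension and keeping nets of about $\varepsilon^{-d}$ facilities. We determine how far polynomial-time data reduction can go for small constant $\varepsilon$, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. In dimension $d=\kappa\log p$ with $\kappa$ fixed, $\varepsilon^{-(1/2\pm o(1))d}$ bits are necessary and sufficient to retain a $(1+\varepsilon)$-approximation, where $o(1)$ vanishes with $\varepsilon$. In unrestricted dimension the answer is $p^{\Theta(\varepsilon^{-2})}$ bits, and every polynomial-time reduction that does not increase $p$ needs target dimension $\Omega(\varepsilon^{-2}\log p)$. The upper bounds allow any number of levels. The lower bounds hold against randomized and adaptive algorithms, already for one level, that is, for ordinary Euclidean $p$-MEDIAN with given candidate facilities.

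**Keywords** Facility location · $p$-Median · Data reduction · Lossy kernelization

**Mathematics Subject Classification** 90C27 · 68Q27 · 68Q17

## 1 Introduction

A facility location instance often lists many more sites than can be opened. It is then natural to shrink the instance quickly and search only what remains. We ask how much must remain for the following problem.

**Definition 1** (BUDGETED PRIORITY $p$-MEDIAN [1]) The input consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance $\delta$, a level $\ell(x)\in\mathcal L=\{1,\dots,|\mathcal L|\}$ for each of them, and a budget $p_i\ge1$ for each level $i$. A solution opens at most $p_i$ facilities of each level $i$ and assigns each client $c$ to an opened facility $\varphi(c)$ with $\ell(\varphi(c))\ge\ell(c)$. The goal is to minimize $\sum_c\delta(c,\varphi(c))$. We write $p=\sum_i\lfloor p_i\rfloor$ and $n=|\mathcal C|+|\mathcal F|$.

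Kumar and Sabharwal [1] obtained a constant ratio for two levels. For any number of levels in $\mathbb R^d$, Zhang et al. [2] obtained the ratio $1+\varepsilon$ in time $O(nd\log n)+(p\varepsilon^{-1})^{p\varepsilon^{-O(1)}}n^{O(1)}$. Their main tool is data reduction. They replace the clients by a coreset, pass to dimension $\tilde d=O(\varepsilon^{-2}\log(p\varepsilon^{-1}\log n))$, and keep about $\varepsilon^{-\tilde d}$ facilities per level in each of several rings.

The client side is well understood: $(p/\varepsilon)^{O(1)}$ clients suffice [3], and polynomial lower bounds for coresets are known [4, 5]. On the facility side, the accuracy enters the exponent of $p$, and earlier lower bounds do not say whether it must. Those of [6, 7] concern embeddings and sketches preserving all distances, and those of [8] concern Gaussian projections, whereas a preprocessing algorithm need only preserve one good solution. Dell and Marx [9] bound arbitrary compressions of packing problems, but for exact solutions. Lossy kernels for clustering were studied in [10] with the cost as parameter, and the bounds of [11] concern running time when centers may be placed anywhere.

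### 1.1 Our Results

We measure data reduction in a randomized form of the oracle model of Dell and van Melkebeek [12].

**Definition 2** For a constant $\varepsilon>0$, a *$(1+\varepsilon)$-compression* is a randomized polynomial-time algorithm that adaptively queries an oracle and returns a $(1+\varepsilon)$-approximate solution with probability at least $1/2$. The oracle is an arbitrary fixed function of the query. The *size* is the maximum total number of bits in the queries.

A $(1+\varepsilon)$-approximate kernel [13] is a special case with one query. For rational constants $\kappa>0$ and $\varepsilon\in(0,1/2)$, put
$$\Lambda=\frac1{\varepsilon\sqrt{\max\{1,\kappa\}}}.$$
Logarithms are binary, so $p^{\kappa\log\Lambda}=\Lambda^d$ when $d=\kappa\log p$. Our main result is the following lower bound.

**Theorem 1** *For each $\eta\in(0,1/2)$ there is an integer $\Lambda_0\ge2$ such that the following holds whenever $\Lambda\ge\Lambda_0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, instances with $d\le\kappa\log p$ have no $(1+\varepsilon)$-compression of size $O(p^{(1/2-\eta)\kappa\log\Lambda})$. This holds even for instances with one level and encoding length polynomial in $p$.*

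The constant $1/2$ is attained, because the nets of [2] can be shrunk to about the square root of their size.

**Theorem 2** *If $\Lambda\ge1$, then instances in $\mathbb R^d$ with any number of levels have a $(1+\varepsilon)$-compression with one query, success probability at least $9/10$, and size*
$$\min\left\{(p/\varepsilon)^{O(1+\kappa)}\,2^{O(d)}\Lambda^{d/2},\ (p/\varepsilon)^{O(\varepsilon^{-2})}\right\}.$$

Let $\tau(\kappa,\varepsilon)$ be the infimum of the $\tau$ for which instances with $d\le\kappa\log p$ have a $(1+\varepsilon)$-compression of size $O(p^\tau)$. The value $\kappa=\infty$ stands for unrestricted dimension.

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For fixed $\kappa<\infty$ and $\varepsilon\to0$, we have $\tau(\kappa,\varepsilon)=(\frac12\pm o(1))\kappa\log\frac1\varepsilon$. For all sufficiently small $\varepsilon$, with absolute implied constants,*
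$$\tau(\kappa,\varepsilon)=\begin{cases}\Theta\left(\kappa\log\frac{2}{\kappa\varepsilon^2}\right)&\text{if }1\le\kappa\le\varepsilon^{-2},\\[2pt] \Theta(\varepsilon^{-2})&\text{if }\varepsilon^{-2}\le\kappa\le\infty.\end{cases}$$

Under this assumption, ordinary Euclidean $p$-MEDIAN with given facilities therefore has no approximate kernelization scheme of size $g(\varepsilon)p^{O(1)}$, for any function $g$. The term $\varepsilon^{-2}\log p$ in the target dimension of [2] is also optimal, even among reductions that are not embeddings.

**Corollary 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. There is an absolute constant $a>0$ such that, for each sufficiently small $\varepsilon$, no randomized polynomial-time algorithm does the following with probability at least $9/10$. It maps a given instance to one of total budget at most $p$ and dimension at most $a\varepsilon^{-2}\log p+O_\varepsilon(\log\log n)$, and converts any $(1+\varepsilon)$-approximate solution of the latter into a $(1+3\varepsilon)$-approximate solution of the former.*

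### 1.2 Our Techniques

For Theorem 1, we pack many Boolean formulas into one instance whose optimum is small exactly when some formula is satisfiable. To survive approximation, the chosen formula must affect a constant fraction of the clients. Different formulas then share most clients, and we must prevent solutions from mixing their facilities.

We encode the index of a formula as an array of bits. Each index partitions the array into sets of constant size, almost all of which distinguish it from *every* other index. The encoding combines Behrend's sphere [14] with the long code [15], and draws on constructions of induced matchings in [16, 17]. A PCP of proximity [18, 19] forces a good solution to describe one such array. The passage to coverage uses ideas of Feige [20] and Trevisan [21], and realizing coverage by Euclidean distances is in the spirit of [22]. The last step adapts the arguments of [12, 23, 24].

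For Theorem 2, Weiszfeld's quadratic bound [25] turns the choice of a facility for a cluster into a nearest-neighbor query. We answer all such queries with few facilities by combining Maurey's sampling argument [26] with the idea behind Dudley's approximation of convex bodies [27]. The same exponent $d/2$ appears in approximate nearest-neighbor search [28].

### 1.3 Preliminaries

Let $[t]=\{1,\dots,t\}$, and let $\mathcal F_i$ be the set of facilities of level $i$. Note that $|\mathcal L|\le p$. Instances are feasible and have rational coordinates, and square roots are evaluated to polynomially many bits. Clients may share a location, so polynomially bounded weights can be simulated by repetition. A *formula of length $s$* is a string in $\{0,1\}^s$ encoding a SAT instance, and malformed strings count as unsatisfiable. We use three known results.

**Lemma 1** ([3]) *Given a finite $X\subset\mathbb R^d$, an integer $p$, and $\varepsilon\in(0,1/2)$, a randomized polynomial-time algorithm finds a positively weighted subset of $(p/\varepsilon)^{O(1)}$ points that, with probability at least $1-1/(10p)$, preserves $\sum_{x\in X}\min_{f\in\mathcal D}\delta(x,f)$ within a factor $1\pm\varepsilon$ for all $\mathcal D\subset\mathbb R^d$ with $1\le|\mathcal D|\le p$.*

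**Lemma 2** (PCPs of proximity [18, 19]) *For each $\gamma>0$ there are $\xi>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3-CNF formula, on the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates less than a $\xi$ fraction of the clauses, then it differs from some accepted input on at most a $\gamma$ fraction of the input variables.*

The next lemma is the set lower bound protocol with its random bits fixed nonuniformly.

**Lemma 3** ([29]) *There are polynomial-size nondeterministic circuits that, given a circuit $\Gamma$ and an integer $a\ge1$, accept if $\Gamma$ has at least $a/2$ satisfying inputs and reject if it has at most $a/4$.*

## 2 Data Reduction

This section proves Theorem 2. As in [2], we apply Lemma 1 to the clients of each level separately. This gives a set $\tilde{\mathcal C}$ of $N\le(p/\varepsilon)^{O(1)}$ clients with weights $w$. With probability at least $9/10$, it has the same feasible facility sets as $\mathcal C$ and preserves their costs within $1\pm\varepsilon$. Put $k=\lceil\kappa\rceil$ and
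$$S=\min\left\{N^{\lceil\varepsilon^{-2}\rceil},\ N^k(7\sqrt\Lambda)^d\right\}.$$

**Lemma 4** *Let $F$ be a nonempty finite subset of the unit ball of $\mathbb R^d$, and let $Y$ consist of at most $N$ points of norm at most $2$. For fixed $\varepsilon$, one can find in polynomial time a set $F'\subseteq F$ with $|F'|\le S$ such that every $z\in\operatorname{conv}Y$ satisfies*
$$\min_{f\in F'}\|f-z\|^2\le\min_{f\in F}\|f-z\|^2+9\varepsilon .$$

**Proof** Let $Y_j$ be the set of averages of $j$ points of $Y$, with repetition. Each $z\in\operatorname{conv}Y$ is within distance $2/\sqrt j$ of $Y_j$, because the average of $j$ independent samples from $Y$ with mean $z$ has expected squared error at most $4/j$.

Let $f(z)$ be a point of $F$ nearest to $z$. For $f\in F$, define
$$\Delta(f,z)=\|f-z\|^2-\|f(z)-z\|^2=\max_{f'\in F}\left(\|f\|^2-\|f'\|^2-2\langle f-f',z\rangle\right).$$
This is nonnegative and $4$-Lipschitz in $z$. It thus suffices to achieve error $\varepsilon$ on $Z=Y_{\lceil\varepsilon^{-2}\rceil}$.

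Let $\psi(z)=f(z)+\sqrt k\,z$ and $\sigma=(\varepsilon\sqrt k)^{1/2}\ge\Lambda^{-1/2}$. Greedily choose a maximal $Z'\subseteq Z$ whose images under $\psi$ are more than $\sigma$ apart, and let $F'=f(Z')$. Each $z\in Z$ has some $z'\in Z'$ with $\|\psi(z)-\psi(z')\|\le\sigma$, and
$$\begin{aligned}\Delta(f(z'),z)&\le\Delta(f(z'),z)+\Delta(f(z),z')\\&=2\langle f(z)-f(z'),z-z'\rangle\\&\le\frac{\|\psi(z)-\psi(z')\|^2}{2\sqrt k}\le\frac\varepsilon2,\end{aligned}$$
where the third step uses $4\langle x,y\rangle\le\|x+y\|^2$.

Every $\psi(z)$ lies within distance $3$ of $\sqrt k\,Y_k$. Comparing volumes gives $|Z'|\le N^k(1+6/\sigma)^d\le N^k(7\sqrt\Lambda)^d$. Since also $|Z'|\le|Z|$, the lemma follows. ∎

For $\mathcal A\subseteq\tilde{\mathcal C}$, let $\operatorname{cost}(\mathcal A,f)=\sum_{c\in\mathcal A}w(c)\delta(c,f)$. The next lemma keeps a good facility for every possible cluster.

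**Lemma 5** *One can find in polynomial time a set $\mathcal J\subseteq\mathcal F$ of size $(p/\varepsilon)^{O(1)}S$ such that, for all nonempty $\mathcal F_i$ and all nonempty $\mathcal A\subseteq\tilde{\mathcal C}$,*
$$\min_{f\in\mathcal J\cap\mathcal F_i}\operatorname{cost}(\mathcal A,f)\le(1+O(\varepsilon))\min_{f\in\mathcal F_i}\operatorname{cost}(\mathcal A,f).$$

**Proof** We treat each level $i$ separately. For each $c\in\tilde{\mathcal C}$, add its nearest facility $f_c\in\mathcal F_i$ to $\mathcal J$. Call a power of two *admissible* if it lies in $[\varepsilon\nu/(3N^2),4N\nu]$, where $\nu=w(c_2)\delta(c_2,f_{c_1})/w(c_1)$ for some $c_1,c_2\in\tilde{\mathcal C}$. There are $O(N^2\log(N/\varepsilon))$ such numbers.

For each admissible $\varrho$ and each $c_0\in\tilde{\mathcal C}$, take $c_0$ as origin and $\varrho$ as unit length. Apply Lemma 4 to the facilities of $\mathcal F_i$ in the unit ball, if any, with $Y=\{0\}\cup\{2c/\|c\|:c\in\tilde{\mathcal C},\,c\ne0\}$. Add the result to $\mathcal J$. The size bound is immediate.

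Now fix $\mathcal A$, let $f^*\in\mathcal F_i$ be its best facility, and put $\mu=\operatorname{cost}(\mathcal A,f^*)/w(\mathcal A)$. A heaviest client $c_1\in\mathcal A$ has $\delta(c_1,f^*)\le N\mu$. Hence $\delta(f_{c_1},f^*)\le2N\mu$, and
$$\mu\le\operatorname{cost}(\mathcal A,f_{c_1})/w(\mathcal A)\le3N\mu .$$
This settles the case $\mu=0$. Otherwise, let $c_2\in\mathcal A$ contribute most to $\operatorname{cost}(\mathcal A,f_{c_1})$. The middle term lies in $[\nu/N,N\nu]$, so $\nu/(3N^2)\le\mu\le N\nu$.

For $c\in\mathcal A$, put $a_c=\delta(c,f^*)+\varepsilon\mu$, and define
$$A=\sum_{c\in\mathcal A}w(c)a_c,\qquad B=\sum_{c\in\mathcal A}\frac{w(c)}{a_c},\qquad\lambda_c=\frac{w(c)}{a_cB},\qquad\rho^2=\frac AB=\sum_{c\in\mathcal A}\lambda_ca_c^2 .$$
We have $\rho\ge\varepsilon\mu$, and $AB\ge w(\mathcal A)^2$ gives $\rho\le A/w(\mathcal A)\le2\mu$. The power of two $\varrho\in[\rho,2\rho)$ is therefore admissible.

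Choose $c_0\in\mathcal A$ with $a_{c_0}\le\rho$. In the coordinates given by $c_0$ and $\varrho$, we have $\|f^*\|\le1$ and $\sum\lambda_c\|c\|\le2$. Thus $z=\sum\lambda_cc$ lies in $\operatorname{conv}Y$. The difference $\sum\lambda_c\|f-c\|^2-\|f-z\|^2$ does not depend on $f$. So Lemma 4 provides $f\in\mathcal J\cap\mathcal F_i$ that satisfies, in the original units,
$$\sum\lambda_c\delta(c,f)^2\le\sum\lambda_c\delta(c,f^*)^2+9\varepsilon\varrho^2\le(1+36\varepsilon)\rho^2 .$$
Consequently,
$$\operatorname{cost}(\mathcal A,f)\le\sum w(c)\left(\frac{a_c}2+\frac{\delta(c,f)^2}{2a_c}\right)=\frac A2+\frac B2\sum\lambda_c\delta(c,f)^2\le(1+18\varepsilon)A,$$
where the first step is the AM–GM inequality. Since $A=(1+\varepsilon)\operatorname{cost}(\mathcal A,f^*)$, this proves the lemma. ∎

It remains to write down the reduced instance with few bits.

**Lemma 6** *For any $\mathcal J\subseteq\mathcal F$ containing a feasible solution, one query of $(p/\varepsilon)^{O(1)}|\mathcal J|\log(2|\mathcal J|)$ bits yields a $(1+\varepsilon)^2$-approximate solution for the clients $\tilde{\mathcal C}$ and facilities $\mathcal J$.*

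**Proof** Round each nonzero entry of the table $(w(c)\delta(c,f))_{c,f}$ up to a power of $1+\varepsilon$. Let $L=\lceil\log_{1+\varepsilon}(N/\varepsilon)\rceil$. Cut the sorted exponents into blocks at every gap exceeding $L$. Shift the blocks so that these gaps equal $L$ and the least exponent is zero. All exponents are now at most $N|\mathcal J|L$. Send the shifted table, the levels and the integer budgets, and ask for an optimal solution.

In both tables, an entry is at most $\varepsilon/N$ times any entry of a higher block. Two solutions whose highest blocks differ are thus ranked alike by both tables, and zero costs stay zero. If the highest blocks agree, each cost is within $1+\varepsilon$ of the part paid in that block, and the shift scales both parts equally. The shift and the rounding therefore each lose a factor of at most $1+\varepsilon$. ∎

Take an optimal solution for $\tilde{\mathcal C}$, and replace the facility of each cluster by the one of the same level from Lemma 5. Budgets and priorities remain satisfied. Lemma 6 then gives a $(1+O(\varepsilon))$-compression. Dividing $\varepsilon$ by a constant multiplies $\Lambda^{d/2}$ by $2^{O(d)}$, which proves Theorem 2.

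## 3 Our Lower Bound

Fix an integer $K\ge5$ and a positive multiple $r$ of $K$. The formula length $s$ is assumed large in terms of all fixed constants.

### 3.1 The Encoding Step

Let $D$ be the least integer with $m:=D^{(K+2)D}\ge16s^2$. Then $m\le s^3$ and $2^D=m^{o(1)}$. Define
$$X=\{0,\dots,D^{K+2}-1\}^D,\qquad G=X\times\{0,1\}^D .$$
Thus $|X|=m$. Addition in $X$ is modulo $D^{K+2}$, while inner products are taken over the integers.

By the pigeonhole principle, at least $D^{KD-2K-1}$ vectors of $\{0,\dots,D^K-1\}^D$ have the same norm. Choose a prime $Q$ between half this number and this number, and identify $\mathbb F_Q$ with $Q$ of these vectors. Let $\mathcal R\subseteq\mathbb F_Q^r$ be a Reed–Solomon code of dimension $r-r/K$. Distinct codewords differ in more than $r/K$ positions. Since $Q\ge m^{1-2/K}$ for large $s$, the number $t=|\mathcal R|$ satisfies
$$m^{(1-3/K)r}\le t\le m^r.\tag{1}$$

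We also fix a polynomial-time code $\operatorname{Enc}:\{0,1\}^s\to\{0,1\}^G$ of relative distance at least $1/8$. For example, a Reed–Solomon code concatenated with a Hadamard code has length at most $16s^2$ and relative distance at least $1/4$. Repeat it as often as it fits and pad with zeros.

Let $h=2K+3$. For a vector $a\in\mathbb F_Q$ and $x\in X$, we have $0\le\langle a,x\rangle<D^h$. Let $\sigma_l(a,x)$, for $l\in[h]$, be the base-$D$ digits of this integer. We index the coordinates of $\{0,1\}^D$ by $0,\dots,D-1$ and write $\mathbf e_\sigma$ for its unit vectors.

For $u\in\mathcal R$ and $\phi\in\{0,1\}^s$, the array $E(u,\phi)$ consists of $q=(4h+1)r$ tables, each with one cell for every $(x,y)\in G$:

- For $(j,l,\alpha,\alpha')\in[r]\times[h]\times\{0,1\}^2$, a *digit table* holds the bit $y_{\sigma_l(u_j,x)}$ in cell $(x,y)$.
- Each of $r$ *formula tables* holds $\operatorname{Enc}(\phi)$.

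The *$u$-probe at $(x,y)$* consists of one cell of each table. In a formula table it is $(x,y)$. In the digit table $(j,l,\alpha,\alpha')$ it is
$$\left(x',\ y\oplus\alpha'\mathbf e_{\sigma_l(u_j,x')}\right),\qquad\text{where }x'=x+\alpha u_j.\tag{2}$$

**Lemma 7** *(i) For each $u\in\mathcal R$, the $u$-probes partition the cells.*

*(ii) Let a formula $\phi_u$ be given for each $u\in\mathcal R$. For any $u'\in\mathcal R$ and $\phi'\ne\phi_{u'}$, there is a set $G'\subseteq G$ of size at least $|G|/10$ such that, for all $g\in G'$ and all $u\in\mathcal R$, the arrays $E(u,\phi_u)$ and $E(u',\phi')$ differ on at least $r/K$ cells of the $u$-probe at $g$.*

**Proof** The map (2) is a bijection of $G$, which gives (i).

Let $G'$ consist of the pairs $(x,y)$ at which $\operatorname{Enc}(\phi')$ and $\operatorname{Enc}(\phi_{u'})$ differ and all coordinates of $x$ are at most $D^{K+2}-D^K$. Its density is at least $1/8-1/D\ge1/10$. Fix $(x,y)\in G'$. If $u=u'$, all $r$ formula cells of the probe differ.

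Otherwise, consider one of the more than $r/K$ indices $j$ with $u_j\ne u'_j$. These two vectors have equal norms, so $\langle u_j-u'_j,u_j\rangle>0$. The sum $x+u_j$ does not wrap around. Hence $\langle u_j-u'_j,x'\rangle\ne0$ for $x'=x+\alpha u_j$ with some $\alpha\in\{0,1\}$, and $\sigma_l(u_j,x')\ne\sigma_l(u'_j,x')$ for some $l$.

Consider the two cells of the probe in the tables $(j,l,\alpha,0)$ and $(j,l,\alpha,1)$. They hold different bits in $E(u,\phi_u)$ and equal bits in $E(u',\phi')$. Each such $j$ thus contributes its own cell on which the arrays differ. ∎

### 3.2 The Covering Step

We now pass to a coverage problem whose format will determine the dimension.

**Definition 3** A *record system* has $R$ *fields*, each with a finite range of at least two values and each declared left or right. It lists *records*, each assigning values to some fields of one side. It also lists weighted *elements*, each having one *pattern* or two patterns on different sides. A pattern assigns values to one, two or three fields of one side. A record *covers* an element if it extends one of the element's patterns.

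**Lemma 8** *There is an integer $C$, depending on $K$ but not on $r$, with the following property. From formulas $(\phi_u)_{u\in\mathcal R}$ of length $s$, one can construct in polynomial time an integer $p_0\le m^C$ and a record system with polynomially bounded integer weights such that:*

*(i) $4\le R\le Cr$, and the product of the range sizes is at most $m^{r+C}$;*

*(ii) if some $\phi_u$ is satisfiable, then $p_0$ records cover all elements;*

*(iii) otherwise, every set of at most $p_0$ records leaves at least a $1/C$ fraction of the weight uncovered.*

**Proof** Consider a circuit whose inputs are the $q|G|$ cells, a word $u$, a formula $\phi$ and a truth assignment. It accepts if $u\in\mathcal R$, the assignment satisfies $\phi$, and the cells hold $E(u,\phi)$. It has at most $2q|G|$ inputs and does not depend on the given formulas. For large $s$, its size is $m^{O(1)}$ with an exponent independent of $r$.

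Apply Lemma 2 with $\gamma=1/(40K(4h+1))$, and repeat every clause $q$ times. This gives a formula $\Psi$ with $M\ge q$ clauses of three literals each, and a constant $\xi$ depending only on $K$. Put $H=M|G|$. Then $H\le m^{C'}$, where $C'$ depends only on $K$.

*Nodes and sockets.* We create nodes, each with a set of labels, and weighted sockets, each attached to a variable. Some labels *offer* bits at sockets.

- Each clause of $\Psi$ has $|G|$ *clause nodes*. Each such node has three private sockets of weight $q$, attached to the variables of the three literals. Its labels are the triples of bits satisfying the clause, and a label offers its bits at these sockets.
- For each $i\in[M]$ and each cell $\pi$, there is a socket $(i,\pi)$ of weight $1$ attached to the variable $\pi$. For each $(i,g)\in[M]\times G$, there is a *probe node* with label set $\mathcal R$. Its label $u$ offers the bit $E(u,\phi_u)_\pi$ at $(i,\pi)$, for every cell $\pi$ of the $u$-probe at $g$.
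- If the sockets of a variable $v$ have total weight $W_v>0$, then $W_v\ge q$. Let $n_v$ be the least power of two that is at least $W_v/q$. The variable has $n_v$ *variable nodes*, with labels $0$ and $1$.

The sockets have total weight $4qH$, so there are at most $8H$ variable nodes. Let $p_0\le10H$ be the number of all nodes.

*Elements.* There is one record for each label of each node. Every node has an *anchor* element of weight $3q$, covered exactly by its own records. For each socket $o$ with variable $v$, each node $\nu$ of $v$, and each bit $b$, there is an element $(o,\nu,b)$ whose weight is that of $o$ divided by $n_v$. It is covered exactly by the labels offering $b$ at $o$ and by the label $1-b$ of $\nu$.

The total weight is at most $30qH+8qH=38qH$. Apart from its anchor, a record covers weight at most $3q$. Multiplying all weights by $\max_vn_v$ at the end makes them integers.

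*Fields.* We express this coverage relation as in Definition 3. A variable record uses two right fields, for its node and its label. All other fields are left fields. Clause and probe records store their node in one common field. A clause record has three more fields for its bits. The record of label $u$ at the probe node $(i,(x,y))$ also has:

- a field holding $i$;
- $r+1$ position fields holding $x,x+u_1,\dots,x+u_r$;
- for each table, a field holding $(y',b)$, where $(x',y')$ is the probed cell and $b$ is the offered bit.

An anchor's pattern names its node. The right pattern of $(o,\nu,b)$ specifies $\nu$ and $1-b$. For a clause socket, its left pattern specifies the node and the relevant bit. For a socket $(i,\pi)$, where $\pi$ is the cell $(x',y')$ of some table, the left pattern specifies three fields: $i$, the value $(y',b)$ in that table's field, and $x'$ in the position field that the table reads. These patterns give exactly the stated relation.

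There are $R=q+r+8$ fields. The product of their range sizes is $O(H^3)\,m^{r+1}2^{(D+1)q}$. Since $2^{(D+1)q}=m^{o(1)}$, property (i) and $p_0\le m^C$ hold for a suitable $C$.

*Completeness.* Let $\phi_u$ be satisfiable. Some satisfying assignment of $\Psi$ gives the cells the values $E(u,\phi_u)$. Label the variable and clause nodes by this assignment, and all probe nodes by $u$. By Lemma 7(i), every socket is offered the value of its variable. All elements are covered, proving (ii).

*Soundness.* Let all $\phi_u$ be unsatisfiable, and choose at most $p_0$ records. If some node has no record, then either we can add one, or another node has two. In the latter case, replacing one of these by a record of the empty node loses at most $3q$ and gains an anchor. So we may assume that each node has exactly one label.

Give each variable the label of a uniformly random one of its nodes, and set variables without sockets arbitrarily. Call a socket *bad* if no chosen label offers the value of its variable there. The expected weight of bad sockets equals the uncovered weight. It thus suffices to bound the bad weight from below for every assignment.

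If the assignment violates at least $\xi M$ clauses, then each node of a violated clause has a bad socket. The bad weight is at least $\xi qH$.

Otherwise, Lemma 2 gives $u'\in\mathcal R$ and a satisfiable $\phi'$ such that the assignment differs from $E(u',\phi')$ on at most $2\gamma q|G|$ cells. In particular, $\phi'\ne\phi_{u'}$. Fix $i\in[M]$. The probe nodes $(i,\cdot)$ make exactly $q|G|$ offers to the $q|G|$ sockets $(i,\cdot)$. Whatever their labels, Lemma 7(ii) shows that at least
$$\frac{|G|}{10}\cdot\frac rK=4\gamma q|G|$$
offers disagree with $E(u',\phi')$. At least this many of the sockets are therefore not offered their bit of $E(u',\phi')$, and at least $2\gamma q|G|$ of them are bad. Summing over $i$ gives bad weight at least $2\gamma qH$.

The uncovered fraction is thus at least $\min\{\xi,2\gamma\}/38$, which depends only on $K$. Enlarging $C$ proves (iii). ∎

### 3.3 The Embedding Step

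Each field receives its own orthogonal subspace. A parameter $\beta$ trades dimension against accuracy.

**Lemma 9** *Fix an integer $\beta\ge2$. Given a record system with $R\ge4$ fields whose range sizes have product $\Pi$, one can place its records and elements in dimension at most $\log\Pi/\log\beta+2R+1$, with the following property. Each element $e$ has a number $b_e\in[1,2]$ such that its distance to a record is $b_e$ if the record covers it, and at least $b_e+1/(1024\beta^2\sqrt R)$ otherwise. The time is polynomial in the size of the system and its ranges.*

**Proof** For a field $j$ with $n_j$ values, let $d_j=\lceil\log n_j/\log\beta\rceil$. Greedily select points of $\{0,\dots,8\beta-1\}^{d_j}$ at pairwise $\ell_1$-distance more than $d_j$. Each selection excludes at most $2^{d_j}\binom{2d_j}{d_j}\le8^{d_j}$ points, so we obtain at least $\beta^{d_j}\ge n_j$ points. Their Euclidean distances exceed $\sqrt{d_j}$.

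Divide them by $8\beta\sqrt{d_j}$ and append a coordinate to make them unit vectors. This gives a vector $\mathbf v_{j,a}$ for each value $a$, with pairwise inner products at most $1-\theta$, where $\theta=1/(128\beta^2)$. Different fields use orthogonal subspaces.

Place a record with values $a_j$ at $f=R^{-1/2}\sum_j\mathbf v_{j,a_j}$, and use one extra coordinate to make $\|f\|^2=2$. The vector of a pattern is the average of its at most three vectors $\mathbf v_{j,a}$. Place an element $e$ at the sum $c_e$ of the vectors of its patterns, so that $\|c_e\|^2\le2$.

Only a pattern on the record's side contributes to $\langle c_e,f\rangle$. This inner product is therefore $R^{-1/2}$ if the record covers $e$, and at most $(1-\theta/3)R^{-1/2}$ otherwise. Put $b_e^2=\|c_e\|^2+2-2R^{-1/2}\in[1,4]$. The squared distance is $b_e^2$ in the first case. In the second it is at least
$$b_e^2+\frac{2\theta}{3\sqrt R}\ge\left(b_e+\frac{\theta}{8\sqrt R}\right)^2,$$
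because $(b_e+x)^2\le b_e^2+5x$ for $x\in[0,1]$. ∎

### 3.4 The Counting Step

The following lemma is a randomized version of the complementary witness lemma of [12, 23]. Its information-theoretic argument follows Drucker [24].

**Lemma 10** *Let $t=t(s)$ be polynomially bounded. Suppose that, for all large $s$, a randomized polynomial-time oracle algorithm receives $t$ formulas of length $s$ and makes queries of total length at most $b=o(t)$. Suppose that it always rejects if all formulas are unsatisfiable, and otherwise accepts with probability at least $15/16$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

**Proof** Let $U$ be any nonempty set of unsatisfiable formulas of length $s$. We construct a polynomial-size nondeterministic circuit accepting at least half of $U$ and no satisfiable formula. Repeating this at most $s+1$ times on the formulas not yet accepted recognizes unsatisfiability.

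Draw $\phi_j^0,\phi_j^1$ for $j\in[t]$ independently and uniformly from $U$, and call this collection $\Phi$. Draw $\sigma\in\{0,1\}^t$ uniformly, and run the algorithm on $(\phi_j^{\sigma_j})_j$. Its *view* $V$ consists of its random string, of fixed polynomial length, and its sequence of nonempty queries. There are at most $4^b$ such sequences. The bits $\sigma_j$ are independent of each other and of the random string, so
$$\sum_jI(\sigma_j;V\mid\Phi)\le I(\sigma;V\mid\Phi)\le2b .$$
Fix $j$ with $I(\sigma_j;V\mid\Phi)\le 2b/t=o(1)$. By Pinsker's inequality, the laws of $V$ given $\sigma_j=0$ and given $\sigma_j=1$ have total variation distance at most $1/16$ on average over $\Phi$. Fix all formulas except $\phi_j^1$ so that this bound still holds on average over $\phi_j^1$.

Let $P_\phi$ be the law of the view when $\phi$ occupies position $j$, and let $P=P_{\phi_j^0}$. At least half of the formulas $\phi\in U$ are *good*, meaning that $P_\phi$ is within distance $1/8$ of $P$.

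For a view $v$, let $a_\phi(v)$ count the choices of $(\sigma_i)_{i\ne j}$ for which the algorithm, with $\phi$ at position $j$ and the random string of $v$, produces $v$ and rejects. Put $a(v)=a_{\phi_j^0}(v)$. All runs on unsatisfiable formulas reject, so
$$\begin{aligned}P\{v:a_\phi(v)<a(v)/2\}&\le2\cdot\tfrac18=\tfrac14&&\text{if $\phi$ is good},\\P\{v:a_\phi(v)>a(v)/4\}&\le4\cdot\tfrac1{16}=\tfrac14&&\text{if $\phi$ is satisfiable}.\end{aligned}$$
By Hoeffding's inequality and a union bound over $2^s$ formulas, there is a list of $O(s)$ views from the support of $P$ such that each of these events contains less than half of the list.

Hardwire the fixed formulas, the listed views, their numbers $a(v)$, and the oracle's answers to their queries, truncated to the running time. The condition counted by $a_\phi(v)$ can now be checked in polynomial time without the oracle. Apply Lemma 3 to each listed view, and accept if more than half of these tests accept. This accepts every good formula and no satisfiable one. ∎

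**Proof of Theorem 1** Let $K=\lceil4/\eta\rceil$, take $C$ from Lemma 8, and set
$$\beta=\lceil\Lambda^{(1-\eta)/2}\rceil,\qquad r=K(C+1)\lceil\kappa\log\beta\rceil,\qquad\zeta=\frac1{2048\,C\beta^2\sqrt{Cr}}.$$
We have $\zeta/\varepsilon\ge\Lambda/(C''\beta^2\sqrt{\log\beta})$, where $C''$ depends only on $\eta$. This tends to infinity with $\Lambda$. Choose $\Lambda_0$ so that $\Lambda\ge\Lambda_0$ implies $\zeta\ge2\varepsilon$.

Given $t$ formulas of length $s$, apply Lemmas 8 and 9. Records become facilities, and elements become clients repeated according to their weights. There is one level, with budget $p_0$. For large $s$, the points fit in dimension
$$d=\left\lfloor\frac{(r+C+1)\log m}{\log\beta}\right\rfloor.$$
Let $W$ be the number of clients, and let $A\le2W$ be the sum of their numbers $b_e$. If some formula is satisfiable, the optimum is $A$. Otherwise it is at least
$$A+\frac WC\cdot\frac1{1024\beta^2\sqrt R}\ge(1+\zeta)A .$$

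All client–facility distances are at least $1$. We may thus round the coordinates to rationals while changing each distance by a factor of at most $1\pm\zeta/10$.

Next, raise the budget to $p=\lceil2^{d/\kappa}\rceil$, so that $d\le\kappa\log p$. Since $r\ge C\kappa\log\beta$, we have $p\ge m^C\ge p_0$. Add $p-p_0$ coincident client–facility pairs, each at distance more than $2A$ from all other points. A solution of cost at most $2A$ opens all new facilities and serves no old client with them. The resulting instance has encoding length polynomial in $s$, and $p\ge s$.

If some formula is satisfiable, a $(1+\varepsilon)$-approximate solution costs at most $(1+\zeta/2)(1+\zeta/10)A\le(1+0.65\zeta)A$. Otherwise, every solution costs at least $(1+\zeta)(1-\zeta/10)A\ge(1+0.8\zeta)A$.

Run the supposed compression four times, and accept if it returns a feasible solution below a threshold between these two values. By the choice of $K$ and $\beta$, we have $(1/2-\eta)\log\Lambda\le(1-4/K)\log\beta$. The total query length is therefore
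$$O\left(p^{(1-4/K)\kappa\log\beta}\right)=O\left(m^{(1-4/K)(r+C+1)}\right)=O\left(m^{(1-4/K)(1+1/K)r}\right)=o(t),$$
where the first step uses the definitions of $p$ and $d$, the second uses $r\ge K(C+1)$, and the third uses (1). Lemma 10 now gives $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

**Proof of Corollary 1** Theorem 2 gives $\tau\le\frac\kappa2\log\Lambda+O(1+\kappa)$ when $\Lambda\ge1$, and $\tau=O(\varepsilon^{-2})$ in every dimension. For fixed $\kappa$, we have $\log\Lambda=\log(1/\varepsilon)-O_\kappa(1)$, so the first claim follows from Theorem 1 as $\eta\to0$.

For the remaining lower bounds, take $\eta=1/4$ and $\kappa_0=(\Lambda_0\varepsilon)^{-2}\ge1$. If $1\le\kappa\le\kappa_0$, then $\tau\ge\frac\kappa4\log\Lambda$. If $\kappa>\kappa_0$, then $\tau(\kappa,\varepsilon)\ge\tau(\kappa_0,\varepsilon)=\Omega(\varepsilon^{-2})$. ∎

**Proof of Corollary 2** Take the instances of Theorem 1 that force size $p^{\Omega(\varepsilon^{-2})}$ at accuracy $3\varepsilon$. They satisfy $\log\log n=o(\log p)$. For large $p$, the supposed algorithm maps them to dimension at most $\kappa\log p$, with $\kappa=2a\varepsilon^{-2}$. For small $\varepsilon$, we have $\kappa\ge1$ and $\Lambda=(2a)^{-1/2}$. Applying Theorem 2 to the image yields a $(1+3\varepsilon)$-compression with exponent $O(a\log(1/a))\,\varepsilon^{-2}$. This contradicts the lower bound when $a$ is a small enough absolute constant. ∎

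## 4 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we have found the limits of both geometric steps in the data reduction of [2]. The term $\varepsilon^{-2}\log p$ in the target dimension is optimal up to a constant factor. In logarithmic dimension, the nets can be replaced by sets of about the square root of their size, and no polynomial-time compression improves the leading exponent. Both limits are already present with one priority level. The leading constant in the exponent $\Theta(\varepsilon^{-2})$ remains open. Our bounds concern the size of the reduced data, and they do not bound the time needed to solve the reduced instance.

## References

[1] Kumar, A., Sabharwal, Y.: The priority $k$-median problem. In: FSTTCS, pp. 71–83 (2007)

[2] Zhang, Z., Huang, Z.-Y., Tian, Z.-P., Liu, L.-M., Xu, X.-S., Feng, Q.-L.: On the budgeted priority $p$-median problem in high-dimensional Euclidean spaces. J. Oper. Res. Soc. China (2024)

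[3] Huang, L., Vishnoi, N.K.: Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. In: STOC (2020)

[4] Cohen-Addad, V., Larsen, K.G., Saulpic, D., Schwiegelshohn, C.: Towards optimal lower bounds for $k$-median and $k$-means coresets. In: STOC (2022)

[5] Hu, J., Huang, L., Li, J., Xu, B.: Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373 (2026)

[6] Larsen, K.G., Nelson, J.: Optimality of the Johnson–Lindenstrauss lemma. In: FOCS (2017)

[7] Alon, N., Klartag, B.: Optimal compression of approximate inner products and dimension reduction. In: FOCS (2017)

[8] Jiang, S.H.-C., Krauthgamer, R., Sapir, S., Silwal, S., Yue, D.: Dimension reduction for clustering: the curious case of discrete centers. arXiv:2509.07444 (2025)

[9] Dell, H., Marx, D.: Kernelization of packing problems. In: SODA (2012)

[10] Bandyapadhyay, S., Fomin, F.V., Golovach, P.A., Purohit, N., Simonov, K.: Lossy kernelization of same-size clustering. arXiv:2107.07383 (2021)

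[11] Karthik C. S., Minzer, D.: Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892 (2026)

[12] Dell, H., van Melkebeek, D.: Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. J. ACM **61**(4) (2014)

[13] Lokshtanov, D., Panolan, F., Ramanujan, M.S., Saurabh, S.: Lossy kernelization. In: STOC (2017)

[14] Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)

[15] Bellare, M., Goldreich, O., Sudan, M.: Free bits, PCPs, and nonapproximability—towards tight results. SIAM J. Comput. **27**(3) (1998)

[16] Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R., Samorodnitsky, A.: Monotonicity testing over general poset domains. In: STOC (2002)

[17] Alon, N., Moitra, A., Sudakov, B.: Nearly complete graphs decomposable into large induced matchings and their applications. J. Eur. Math. Soc. **15**(5), 1575–1596 (2013)

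[18] Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S.: Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput. **36**(4) (2006)

[19] Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3) (2007)

[20] Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**(4) (1998)

[21] Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: STOC (2001)

[22] Cohen-Addad, V., Karthik C. S., Lee, E.: Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In: SODA (2022)

[23] Fortnow, L., Santhanam, R.: Infeasibility of instance compression and succinct PCPs for NP. J. Comput. Syst. Sci. **77**(1) (2011)

[24] Drucker, A.: New limits to classical and quantum instance compression. SIAM J. Comput. **44**(5) (2015)

[25] Weiszfeld, E.: Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. Tôhoku Math. J. **43** (1937)

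[26] Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)

[27] Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**(3) (1974)

[28] Arya, S., da Fonseca, G.D., Mount, D.M.: Optimal approximate polytope membership. In: SODA (2017)

[29] Goldwasser, S., Sipser, M.: Private coins versus public coins in interactive proof systems. In: STOC (1986)
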